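# Eigenvalue Laws for Sample Covariance Matrices with an Arbitrary Non-Normal Matrix Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a $p\times n$ matrix with independent columns, with $p\asymp n$, and let $Z$ be any deterministic complex matrix of bounded norm. We show that the empirical distribution of the complex eigenvalues of $\frac1nXX^*-Z$ has a deterministic equivalent. This equivalent is a Brown measure, computed from $Z$ and the second-moment matrices of the columns. The same holds for $\frac1n\sum_iu_iv_i^*-Z$, where the pairs $(u_i,v_i)$ are independent and $u_i$ may depend arbitrarily on $v_i$. The second-moment matrices are well conditioned but need not be equal or commute. We assume concentration of quadratic forms at a logarithmic rate, and a mild regularity condition on a single column. For i.i.d. entries, finite variance suffices.

## Introduction

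We consider the complex eigenvalues of
$$
\frac1nXX^*-Z,
$$
where $X\in\mathbb C^{p\times n}$ has independent columns and $Z$ is deterministic. Concentration of quadratic forms in the columns is the standard substitute for independence of entries [BZ08]. For real columns with heterogeneous second moments, Louart [Lou] uses it to compare $(\frac1nXX^\top-Z)^{-1}$ with a deterministic matrix $\tilde G^Z$. There the parameter $Z$ may be non-normal, but its numerical range must stay away from $[0,\infty)$. This makes the resolvent bounded in advance, and so keeps the analysis away from the spectrum.

We remove this restriction and determine the spectrum. Two difficulties arise.

First, eigenvalues of non-normal matrices are unstable. Changing one entry of the nilpotent shift by $1/p$ can move all its eigenvalues from the origin to a neighborhood of the unit circle. Noise with i.i.d. entries removes this instability [Śni02, TV10], but our noise may be Hermitian and of rank smaller than $p$.

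Second, Girko's Hermitization [Gir84] requires control of the smallest singular values. This is usually obtained from small-ball estimates for the projection of a column on one direction. Concentration of quadratic forms only controls projections on subspaces of large dimension.

Our main idea connects these two scales. At a typical point $z$, a very small singular value of $A-z$ stays small on a disc of polynomially small radius, and so does the overlap of a given column with its singular vector. Singular vectors at different points of the disc are approximate eigenvectors for different eigenvalues, so they are linearly independent. A column that nearly misses one of them therefore nearly misses a large subspace, and this is unlikely. We insert this estimate in the random-walk scheme of Sah, Sahasrabudhe and Sawhney [SSS23], which controls every singular value but the last. The last one needs a separate argument, because it depends quadratically on a column.

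Section 1 contains the statements, earlier work and examples. Sections 2 and 3 give the deterministic and probabilistic parts of the proof. Two known facts are recalled in the appendix.

## Notation

We write $[n]=\{1,\dots,n\}$ and $\mathcal M_p=\mathbb C^{p\times p}$. The Euclidean, operator, Hilbert–Schmidt and nuclear norms are $|\cdot|$, $|\cdot|_{\rm op}$, $|\cdot|_{\rm HS}$ and $|\cdot|_*$. The orthogonal projection on $V$ is $P_V$. For a matrix $H$ with singular values $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$, a vector $u$ and $\eta>0$, set
$$
\Pi_r(H):=\prod_{j\le r}\sigma_j(H)=|\wedge^rH|_{\rm op},\qquad
\ell_\eta(H,u):=\eta^2\,u^*(HH^*+\eta^2)^{-1}u .
$$
Limits are taken along a sequence of models with $p\to\infty$, and "w.h.p." means with probability $1-o(1)$. The constants $c,C>0$ may change from line to line and do not depend on the dimensions.

## 1 Main results and examples

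Let $x_i=\binom{u_i}{v_i}\in\mathbb C^{2p}$, $i\in[n]$, be independent and not necessarily centered, with second-moment profile $\Sigma_i:=\mathbb E[x_ix_i^*]$. Set
$$
A_j:=\frac1n\sum_{i\le j}u_iv_i^*-Z,\qquad U_j(z):=\frac1p\log|\det(A_j-z)| .
$$
Let $\mu$ be the empirical eigenvalue distribution of $A_n$, and let $\nu_z$ be the empirical singular value distribution of $A_n-z$. Sample covariance matrices correspond to $u_i=v_i$. Throughout, we assume for a fixed $C_0$:

**(A1)** $C_0^{-1}\le p/n\le C_0$, $\ |Z|_{\rm op}\le C_0$, $\ |\Sigma_i|_{\rm op}\le C_0$, and $\mathbb E[u_iu_i^*],\ \mathbb E[v_iv_i^*]\succeq C_0^{-1}I_p$.

### 1.1 Deterministic results

Let $(c_{ji})_{j\in[2p],\,i\in[n]}$ be free standard circular elements. Define
$$
\binom{\mathbf u_i}{\mathbf v_i}:=\Sigma_i^{1/2}(c_{ji})_{j\in[2p]},\qquad
\mathbf A:=\frac1n\sum_{i=1}^n\mathbf u_i\mathbf v_i^*-Z .
$$
Let $\tilde\nu_z$ be the distribution of $|\mathbf A-z|$ under the normalized trace. Our deterministic equivalent is the Brown measure $\tilde\mu$ of $\mathbf A$ [Bro86]. It is the probability measure on $\mathbb C$ such that
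$$
\int\log|\lambda-z|\,\tilde\mu(d\lambda)=\tilde U(z):=\int\log s\ \tilde\nu_z(ds).
$$

It is also determined by a finite-dimensional equation. Put
$$
Y_i:=\frac1{\sqrt n}\begin{pmatrix}u_i&0\\0&v_i\end{pmatrix},\qquad
J:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\mathcal Z:=\begin{pmatrix}0&Z+z\\(Z+z)^*&0\end{pmatrix}.
$$
For deterministic $B\in\mathcal M_{2p}$, let
$$
\gamma_i(B):=\mathbb E[Y_i^*BY_i],\qquad
\Phi(B):=\Big(\sum_{i=1}^n\mathbb E\big[Y_i(J+\gamma_i(B))^{-1}Y_i^*\big]-\mathcal Z-\mathbf i\eta\Big)^{-1}.
$$
These maps depend on the columns only through their profile.

**Theorem 1.1.** *There is $\eta_0=\eta_0(C_0,|z|)$ such that, for $\eta\ge\eta_0$, the map $\Phi$ has a unique fixed point $\tilde{\mathcal G}$ with $|\tilde{\mathcal G}|_{\rm op}\le2/\eta$. It satisfies*
$$
\frac1{2p}\operatorname{Tr}\tilde{\mathcal G}=\mathbf i\eta\int\frac{\tilde\nu_z(ds)}{s^2+\eta^2}.\tag{1.1}
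$$

By analyticity, (1.1) determines $\tilde\nu_z$. When $u_i=v_i$, $\eta=0$ and the diagonal blocks of $B$ vanish, the equation $B=\Phi(B)$ reduces to the equation for $\tilde G^{Z+z}$ in [Lou] and its adjoint.

### 1.2 Probabilistic results

Following [Lou], define the quadratic-form modulus
$$
M_{\rm op}^{(1)}:=\sup_{i\in[n],\ |B|_{\rm op}\le1}\mathbb E\,\big|x_i^*Bx_i-\operatorname{Tr}(\Sigma_iB)\big| .
$$

**(A2)** $M_{\rm op}^{(1)}=o(p)$.

**(A3)** There are $c_0>0$, integers $1\le d=o(p/\log^2p)$ and $\kappa=o(1)$ such that
$$
\mathbb P\big(|P_Vw|^2<c_0\dim V\big)\le\kappa
$$
for all $i$, all $w\in\{u_i,v_i\}$ and all subspaces $V\subset\mathbb C^p$ with $\dim V\ge d$.

Both assumptions follow from the single condition
$$
M_{\rm op}^{(1)}=o(p/\log^2p).\tag{1.2}
$$
Indeed, take $M_{\rm op}^{(1)}\ll d\ll p/\log^2p$ and apply Markov's inequality to the deviation of $|P_Vw|^2$ from its mean.

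We call a column $x_i$ *regular* if one of the following holds.

**(R1)** For some $s_p=e^{-o(p)}\le1$, the total variation distance between the laws of $x_i$ and $\sqrt{1+s}\,x_i$ tends to zero, uniformly in $s\in[0,s_p]$.

**(R2)** $x_i=L\xi$, with $L\in\mathbb C^{2p\times p'}$ deterministic and $p'=O(p)$. The vector $\xi\in\mathbb R^{p'}$ either has i.i.d. coordinates with a fixed centered unit-variance law, or is uniform on the sphere of radius $\sqrt{p'}$.

**Theorem 1.2 (Eigenvalue law).** *Assume (A1)–(A3), and that at least one column is regular. Then, for every bounded continuous $\varphi:\mathbb C\to\mathbb R$,*
$$
\int\varphi\,d\mu-\int\varphi\,d\tilde\mu\longrightarrow0\quad\text{in probability.}
$$
*Moreover, for every $R>0$, with $dz$ denoting area measure,*
$$
\mathbb E\int_{|z|\le R}\Big(\big|U_n(z)-\tilde U(z)\big|+\Big|\frac1p\operatorname{Tr}(A_n-z)^{-1}-\int\frac{\tilde\mu(d\lambda)}{\lambda-z}\Big|\Big)\,dz\longrightarrow0 .
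$$

With no regular column, the log-determinant is still correct for the better of two consecutive sample sizes.

**Theorem 1.3.** *Under (A1)–(A3), for every $R>0$,*
$$
\mathbb E\int_{|z|\le R}\big|\max\{U_{n-1}(z),U_n(z)\}-\tilde U(z)\big|\,dz\longrightarrow0 .
$$

Any column satisfies (R1) after multiplication by an independent scalar uniform on $[1,1+e^{-\sqrt p}]$. We do not know whether regularity can be dropped from Theorem 1.2, or whether the logarithms can be dropped from (1.2).

Some lower bound on the profile is necessary. Take for $Z$ the upper shift, let $x_i=0$ for $i>1$, and let $(u_1,v_1)=(\epsilon e_p,e_1)$ with $\epsilon$ uniform on $\{0,1\}$. Then $\mu$ is either $\delta_0$ or nearly uniform on the unit circle, each with probability $1/2$.

### 1.3 Comparisons and examples

#### Comparison with earlier results

Under quadratic-form concentration, the Hermitian theory extends to optimal local laws [MM26]. The non-normal parameters in [Lou] are restricted to the sectorial region described above.

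For non-Hermitian noise, arbitrary deterministic shifts are treated in [Śni02, TV10], and inhomogeneous independent entries in [HS26]. The circular laws for dependent entries in [Ada11, AC15] obtain their small-ball estimates from log-concavity.

For Hermitian noise, Hall and Ho [HH22] compute Brown measures of free models. Bousseyroux and Potters [BP26] predict spectral boundaries, including that of $W_1+\mathbf iW_2$ for two Wishart matrices. Convergence to the Brown measure was recently proved for polynomials in GUE matrices [CKMYZ26], and for polynomials in non-Gaussian matrices and their adjoints [Han26].

These last two works are the closest to ours. They concern a fixed polynomial in matrices with independent entries. To our knowledge, they do not cover an arbitrary sequence of matrices $Z$, dependent coordinates, or heterogeneous profiles.

#### Selected illustrations

Assumption (A1) is in force in each example.

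**Example 1.4 (Nonlinear images of Gaussian vectors).** Let $x_i=f_i(g_i)$, where $g_i$ is a standard Gaussian vector of dimension $p^{O(1)}$, and $f_i$ is $O(1)$-Lipschitz and positively homogeneous of degree one. ReLU networks without biases are homogeneous in this sense. The Gaussian Poincaré inequality gives $M_{\rm op}^{(1)}=O(\sqrt p)$, and (R1) is inherited from $g_i$. Hence Theorem 1.2 applies. This includes all centered Gaussian columns.

**Example 1.5 (Log-concave columns).** For centered log-concave columns, the Poincaré inequality of [Kla23] gives $M_{\rm op}^{(1)}=O(\sqrt{p\log p})$. Let $f$ be the density of a column on its real span, of dimension $D\le4p$. Then $f(0)\ge e^{-D}\sup f$ by [Fra97], so
$$
t^Df(ty)\ge t^De^{-D(1-t)}f(y),\qquad 0<t<1.
$$
This gives (R1), and Theorem 1.2 applies.

**Example 1.6 (Complex weights and cross-covariances).** Taking $u_i=t_iv_i$ with $|t_i|\asymp1$ covers $\frac1nX\operatorname{Diag}(t)X^*-Z$, and in particular $W_1+\mathbf iW_2$. Taking
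$$
\Sigma_i=\begin{pmatrix}I_p&\tau I_p\\\tau I_p&I_p\end{pmatrix}
$$
shows that the non-Hermitian Marchenko–Pastur law, found for Gaussian matrices in [ABK21], holds for all columns covered by Theorem 1.2.

#### Independent entries

If $x_i=L_i\xi_i$ for all $i$, with $\xi_i$ having i.i.d. coordinates of a common law as in (R2), then (A2) and (A3) follow from Lemma A.2. Thus Theorem 1.2 needs no density and no moment beyond the second. In the isotropic case we obtain the following.

**Corollary 1.7.** *Let $X\in\mathbb R^{p\times n}$ have i.i.d. entries with a fixed centered unit-variance law, and let $p/n\to y\in(0,\infty)$. Let $Z$ have bounded norm and converge in $*$-distribution to $\mathbf z$. Then the eigenvalue distribution of $\frac1nXX^\top-Z$ converges weakly in probability to the Brown measure of $\mathbf w-\mathbf z$, where $\mathbf w$ has the Marchenko–Pastur law of parameter $y$ and is free from $\mathbf z$.*

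## 2 Deterministic estimates for arbitrary matrix parameters

### 2.1 Products of singular values under a rank-one update

**Lemma 2.1.** *Let $H\in\mathcal M_p$ and $H'=H+uv^*$.*

*(i) For $r\in[p]$, $\ \Pi_r(H)\le(\sigma_r(H')+|u||v|)\,\Pi_{r-1}(H')$.*

*(ii) Let $H$ be invertible and $1\le k<p$. Set*
$$
\eta:=\sigma_{p-k+1}(H),\qquad \lambda:=\tfrac12\sqrt{\ell_\eta(H,u)\,\ell_\eta(H^*,v)} .
$$
*Then*
$$
\Pi_{p-k}(H')\,\max\{\eta,\sigma_{p-k+1}(H')\}\ge\lambda\,\Pi_{p-k}(H),\tag{2.1}
$$
$$
\Pi_{p-k}(H')\ge\lambda\,\Pi_{p-k-1}(H).\tag{2.2}
$$

*Proof.* Let $\epsilon_u$ be exterior multiplication by $u$, which has norm at most $|u|$. Part (i) follows from $\wedge^rH=\wedge^rH'-\epsilon_u(\wedge^{r-1}H')\epsilon_v^*$.

For (ii), put $Q:=H^*(HH^*+\eta^2)^{-1}$. The matrix on the left below has determinant $\det(H^*H+\eta^2)$, and
$$
\begin{pmatrix}\eta&H\\-H^*&\eta\end{pmatrix}^{-1}
=\begin{pmatrix}\eta(HH^*+\eta^2)^{-1}&-Q^*\\Q&\eta(H^*H+\eta^2)^{-1}\end{pmatrix}.
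$$
The determinant formula for a rank-two update gives
$$
\frac{\det(H'^*H'+\eta^2)}{\det(H^*H+\eta^2)}=|1+v^*Qu|^2+\frac{4\lambda^2}{\eta^2}.
$$

Let $\Lambda(H):=\prod_j\max\{\sigma_j(H),\eta\}$. The function $s\mapsto\log\frac{s^2+\eta^2}{\max\{s,\eta\}^2}$ has total variation $\log4$. The counting functions of the singular values of $H$ and $H'$ differ by at most one. Hence the sums of this function over the two sets of singular values differ by at most $\log 4$, and
$$
\Lambda(H')\ge\lambda\,\Lambda(H)/\eta .
$$
By interlacing,
$$
\Lambda(H)=\Pi_{p-k}(H)\,\eta^k,\qquad
\Lambda(H')=\Pi_{p-k}(H')\max\{\eta,\sigma_{p-k+1}(H')\}\,\eta^{k-1}.
$$
This proves (2.1). The maximum is at most $\sigma_{p-k}(H)$, which gives (2.2). ∎

### 2.2 Stable spectral parameters

Say that $z$ is *stable* for $(A,u)$ if $A-z$ is invertible and, for all $|z'-z|\le p^{-4}$, $j\in[p]$ and $\eta>0$,
$$
\sigma_j(A-z')\le120\,p\,\sigma_j(A-z),\qquad
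\ell_\eta(A-z',u)\le120^2\,\ell_\eta(A-z,u).\tag{2.3}
$$

**Lemma 2.2.** *For every $A\in\mathcal M_p$ and $u\in\mathbb C^p$, the points that are not stable form a set of area $O(p^{-4})$, with an absolute constant.*

*Proof.* Let $f\not\equiv0$ be a vector-valued polynomial of degree at most $p$. We first show that, for $z$ outside a set of area $16\pi p^{-5}$,
$$
\tfrac1{120}|f(z)|^2\le|f(z')|^2\le120\,|f(z)|^2\qquad\text{whenever }|z'-z|\le p^{-4}.\tag{2.4}
$$
Let $g$ be a standard complex Gaussian vector. Let $E_g$ be the union of the discs of radius $2p^{-3}$ around the zeros of the scalar polynomial $g^*f$. Its area is at most $4\pi p^{-5}$. By Fubini's theorem, $\mathbb P(z\in E_g)\le1/4$ outside a set of area $16\pi p^{-5}$.

Fix such a $z$, and fix $z'$ as in (2.4). If $z\notin E_g$, factoring the polynomial gives
$$
\tfrac12\le|g^*f(z')/g^*f(z)|\le2 .
$$
At each fixed point, $\frac1{10}|f|^2\le|g^*f|^2\le3|f|^2$ with probability at least $0.85$. Some $g$ therefore satisfies $z\notin E_g$ and these bounds at both $z$ and $z'$. This proves (2.4).

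Apply (2.4), in Hilbert–Schmidt norm, to
$$
f_j(z):=\wedge^j(A-z),\qquad g_j(z):=\epsilon_uf_j(z),\qquad 0\le j\le p .
$$
The singular value decomposition gives
$$
\ell_\eta(A-z,u)=\frac{\sum_j\eta^{-2j}|g_j(z)|_{\rm HS}^2}{\sum_j\eta^{-2j}|f_j(z)|_{\rm HS}^2},
$$
which yields the second bound in (2.3).

Next, $e_j:=|f_j|_{\rm HS}^2$ is the $j$-th elementary symmetric polynomial of the squared singular values. Every $j$-subset of $[p]$ contains an index at least $j$, and every $(j-1)$-subset misses an index at most $j$. Hence
$$
\sigma_j^2/p\le e_j/e_{j-1}\le p\,\sigma_j^2,
$$
which yields the first bound. ∎

### 2.3 From a few singular vectors to a large subspace

The essential point in the next statement is that $V$ does not depend on $u$.

**Proposition 2.3.** *Let $p$ be large, let $k,d\in[p]$, and let $H=A-z$ be invertible with $|H|_{\rm op}\le p^2$. Set $\eta:=\sigma_{p-k+1}(H)$. There is a subspace $V=V(H,k,d)$, measurable in $H$, such that $\dim V\ge\max\{k,d\}$ and*
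$$
\ell_\eta(H,u)\ge\tfrac12\,p^{-50d/k}\,|P_Vu|^2
$$
*whenever $z$ is stable for $(A,u)$.*

*Proof.* If $k\ge d$, take the span of the last $k$ left singular vectors of $H$.

Otherwise let $m:=\lceil d/k\rceil$, so that $2\le m\le\min\{p,2d/k\}$. For $l\in[m]$, let $H_l:=H-lp^{-5}$, and let $N_l$ be the span of the last $k$ left singular vectors of $H_l$. All singular vectors are chosen measurably.

*Case 1: $\sigma_{p-k+1}(H_l)>p^{-10m}$ for some $l$.* Take $V=\mathbb C^p$. Stability gives $\eta\ge p^{-10m-1}/120$, so
$$
\ell_\eta(H,u)\ge\frac{\eta^2|u|^2}{2p^4}\ge p^{-25m}|u|^2 .
$$

*Case 2: $\sigma_{p-k+1}(H_l)\le p^{-10m}$ for all $l$.* Take $V=\sum_lN_l$. Let $w=\sum_jw_j$ with $w_j\in N_j$, and let $l$ maximize $|w_l|$. Put $Q:=\prod_{j\ne l}H_j^*$. Its factors commute and have norm at most $2p^2$. Thus
$$
|Qw_j|\le(2p^2)^{m-2}p^{-10m}|w_l|,\qquad j\ne l .
$$
Since $H_j^*=H_l^*+(l-j)p^{-5}$, a telescoping sum gives
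$$
Q=\prod_{j\ne l}\big((l-j)p^{-5}\big)\,I_p+Q'H_l^*,\qquad|Q'|_{\rm op}\le m(2p^2)^{m-2}.
$$
It follows that
$$
|Qw|\ge\big(p^{-5(m-1)}-2m(2p^2)^{m-2}p^{-10m}\big)|w_l|\ge\tfrac12p^{-5(m-1)}|w_l| .
$$
Therefore $\max_j|w_j|\le p^{8m}|w|$. In particular the sum defining $V$ is direct, $\dim V=km\ge d$, and
$$
|P_Vu|\le mp^{8m}\max_l|P_{N_l}u| .
$$
The two bounds in (2.3) give
$$
|P_{N_l}u|^2\le(1+120^2p^2)\,\ell_\eta(H_l,u)\le Cp^2\,\ell_\eta(H,u).
$$
Hence $\ell_\eta(H,u)\ge p^{-25m}|P_Vu|^2$ in this case too. ∎

### 2.4 The fixed point

**Lemma 2.4.** *For $\eta\ge\eta_0(C_0,|z|)$, the map $\Phi$ sends the ball $\{|B|_{\rm op}\le2/\eta\}$ into itself and is a $\frac12$-contraction there for the nuclear norm.*

*Proof.* By (A1), for $B\in\mathcal M_{2p}$ and $\Delta\in\mathcal M_2$,
$$
|\gamma_i(B)|_{\rm op}\le C|B|_*/n\le C|B|_{\rm op},\qquad
|\mathbb E[Y_i\Delta Y_i^*]|_{\rm op}\le C|\Delta|_{\rm op}/n .
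$$
For large $\eta$ and $B$ in the ball, we get $|(J+\gamma_i(B))^{-1}|_{\rm op}\le2$ and
$$
|\Phi(B)|_{\rm op}\le(\eta-C-|z|)^{-1}\le2/\eta .
$$
The resolvent identity, used twice, gives $|\Phi(B)-\Phi(B')|_*\le C\eta^{-2}|B-B'|_*$. ∎

This proves existence and uniqueness in Theorem 1.1. Identity (1.1) is proved in the next subsection.

## 3 Probabilistic estimates

### 3.1 Singular value distributions

Let $\mathcal G:=(\sum_iY_iJY_i^*-\mathcal Z-\mathbf i\eta)^{-1}$, so that
$$
\frac1{2p}\operatorname{Tr}\mathcal G=\mathbf i\eta\int\frac{\nu_z(ds)}{s^2+\eta^2}.
$$
The following is the usual leave-one-out argument, as in [BZ08, Lou], with $2\times2$ coefficients.

**Proposition 3.1.** *Under (A1), for fixed $z$ and $\eta\ge\eta_0$,*
$$
\mathbb E\,|\operatorname{Tr}(\mathcal G-\tilde{\mathcal G})|\le C\big(M_{\rm op}^{(1)}+\sqrt n\big).
$$

*Proof.* Let $\mathcal G_{-i}$ be the resolvent without the $i$-th summand. Since $|\mathcal G-\mathcal G_{-i}|_*\le4/\eta$, the Efron–Stein inequality gives
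$$
\operatorname{Var}\operatorname{Tr}(B\mathcal G)\le Cn|B|_{\rm op}^2 .
$$
Put $\bar{\mathcal G}:=\mathbb E\mathcal G$ and
$$
\Delta_i:=(J+\gamma_i(\bar{\mathcal G}))^{-1},\qquad
\delta_i:=Y_i^*\mathcal G_{-i}Y_i-\gamma_i(\bar{\mathcal G}).
$$
The preceding bounds and the definition of $M_{\rm op}^{(1)}$ give
$$
\mathbb E|\delta_i|_{\rm op}\le C\varepsilon,\qquad \varepsilon:=M_{\rm op}^{(1)}/n+n^{-1/2}.
$$

Let $T$ be deterministic with $|T|_{\rm op}\le1$, and put $B:=\Phi(\bar{\mathcal G})T$. The resolvent identity gives
$$
\begin{aligned}
\operatorname{Tr}\big(T(\bar{\mathcal G}-\Phi(\bar{\mathcal G}))\big)
&=\sum_i\operatorname{Tr}\big(\gamma_i(B\bar{\mathcal G})\Delta_i-\mathbb E[Y_i^*B\mathcal GY_iJ]\big)\\
&=\sum_i\mathbb E\operatorname{Tr}\big(Y_i^*B(\mathcal G_{-i}Y_i\Delta_i-\mathcal GY_iJ)\big)+O(1).
\end{aligned}
$$
It also gives $\mathcal G_{-i}Y_i\Delta_i-\mathcal GY_iJ=\mathcal GY_iJ\delta_i\Delta_i$. The $i$-th trace in the last sum is therefore bounded by
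$$
C\frac{|x_i|^2}n\min\{1,|\delta_i|_{\rm op}\}\le C|\delta_i|_{\rm op}+\frac Cn\big||x_i|^2-\mathbb E|x_i|^2\big| .
$$
Hence $|\bar{\mathcal G}-\Phi(\bar{\mathcal G})|_*\le Cn\varepsilon$, and Lemma 2.4 gives $|\bar{\mathcal G}-\tilde{\mathcal G}|_*\le Cn\varepsilon$. The variance bound completes the proof. ∎

The *$N$-fold Gaussian amplification* of a model has dimensions $(pN,nN)$ and parameter $Z\otimes I_N$. For each $i$, it has $N$ independent centered complex Gaussian columns of covariance $\Sigma_i\otimes I_N$. It satisfies (A1) with the same $C_0$, and it satisfies (1.2) and (R1). Its fixed point is $\tilde{\mathcal G}\otimes I_N$.

*Proof of (1.1).* The amplified matrix is obtained from $\mathbf A$ by replacing the $c_{ji}$ with independent normalized $N\times N$ Ginibre matrices. By [Voi91], it converges to $\mathbf A$ in $*$-distribution as $N\to\infty$. Apply Proposition 3.1 to it, divide by $2pN$, and let $N\to\infty$. ∎

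In particular, amplification does not change $\tilde\nu_z$.

### 3.2 The determinant at two consecutive sample sizes

Fix $R\ge1$. Let $\zeta$ be uniform on $\{|z|\le R\}$ and independent of the columns, and set $H_j:=A_j-\zeta$. We repeatedly use
$$
\sup_{\lambda\in\mathbb C}\mathbb E\log^-|\lambda-\zeta|\le C,\qquad\text{and hence}\qquad\mathbb E\log^-|\det H_j|\le Cp.\tag{3.1}
$$

**Proposition 3.2.** *Assume (A1)–(A3). Suppose that, for every $z$, $\nu_z$ converges weakly in probability to a deterministic probability measure $\nu_z^\infty$. Put $U_\infty(z):=\int\log s\,\nu_z^\infty(ds)$. Then $U_\infty(\zeta)$ is almost surely finite, and*
$$
\max\{U_{n-1}(\zeta),U_n(\zeta)\}\longrightarrow U_\infty(\zeta)\quad\text{in probability.}
$$

*Proof.* **Step 1: upper bounds.** We have $\mathbb E|A_j|_*\le Cp$. Hence, for fixed $z$, $\eta\in(0,1]$ and $j\in\{n-1,n\}$,
$$
\frac1p\sum_{r=1}^p\log\max\{\sigma_r(A_j-z),\eta\}\longrightarrow\int\log\max\{s,\eta\}\,\nu_z^\infty(ds)\tag{3.2}
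$$
in probability. Let $\eta\downarrow0$. Comparison with (3.1) shows that $U_\infty(\zeta)$ is almost surely finite. We also obtain, with an error tending to zero in probability,
$$
\frac1p\log\Pi_r(H_j)\le U_\infty(\zeta)+o(1),\qquad r\in\{p-1,p\},\ j\in\{n-1,n\}.\tag{3.3}
$$

**Step 2: a good event.** Fix a small $\theta>0$; the constants below do not depend on it. By (A2) and Lemma 2.2, the following hold w.h.p.:

- $\frac1n\sum_i\big||x_i|^2-\mathbb E|x_i|^2\big|\le\theta p$;
- for every $j<n$, $\zeta$ is stable for $(A_j,u_{j+1})$, and $\bar\zeta$ is stable for $(A_j^*,v_{j+1})$.

Call this event $\Omega$. On $\Omega$ we have $|H_j|_*\le Cp$ for all $j$. Thus $\log\Pi_r(H_j)\le Cp$ for all $r$, and $\sigma_r(H_j)\le C$ for $r\ge p/2$.

Let $V=V(H_j,k,d)$ and $V'=V(H_j^*,k,d)$ be given by Proposition 2.3. If its hypotheses on $H_j$ fail, take $V=V'=\mathbb C^p$. Say that column $j+1$ *succeeds at level $k$* if
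$$
|P_Vu_{j+1}|^2\ge c_0\dim V\qquad\text{and}\qquad|P_{V'}v_{j+1}|^2\ge c_0\dim V' .
$$
Conditionally on $\zeta,x_1,\dots,x_j$, failure has probability at most $2\kappa$, even if $k$ depends on these variables. On $\Omega$, success implies that Lemma 2.1(ii) holds for $(H,H')=(H_j,H_{j+1})$ with
$$
\lambda\ge c\,\frac kp\,p^{-50d/k}.\tag{3.4}
$$

**Step 3: the walk.** As in [SSS23], we follow a product of singular values from which the $k_j$ smallest are omitted. Put
$$
N:=n-1,\qquad h:=\lfloor\theta p\rfloor,\qquad b_j:=1+\lceil(1-\theta)(N-j)\rceil .
$$
Start from $k_{N-h}:=b_{N-h}$. For $N-h\le j<N$, set
$$
k_{j+1}:=\begin{cases}\max\{k_j-1,\,b_{j+1}\}&\text{if column }j+1\text{ succeeds at level }k_j-1,\\ k_j+1&\text{otherwise.}\end{cases}
$$
Then $b_j\le k_j\le2h+2\le p/2$. The barrier $b_j$ keeps the walk from staying at low levels, where (3.4) is weak.

We claim that $k_N=1$ w.h.p. If $k_N>1$, let $j=N-s$ be the last time at which $k_j=b_j$, and let $F_s$ be the number of failures in the last $s$ steps. Then
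$$
2\le k_N=b_j-s+2F_s,
$$
so $F_s>\theta s/2$. The probability that this happens for some $s$ is at most
$$
\sum_{s\ge1}2^s(2\kappa)^{\theta s/2}=o(1).
$$

Now follow $\log\Pi_{p-k_j}(H_j)$ on $\Omega$. A failure decreases it by at most $C+|x_{j+1}|^2/n$, by Lemma 2.1(i). For a success at time $j=N-s$, we have $k_j-1\ge s/2$. By (2.2) and (3.4), the decrease is then at most
$$
\log\frac{Cp}s+\frac{100\,d\log p}s .
$$
This covers the case $k_{j+1}=k_j$, where we discard one singular value of size at most $C$. Sum over the $h$ steps and use $d\log^2p=o(p)$. With $k':=b_{N-h}$, we get w.h.p.
$$
\log\Pi_{p-1}(H_{n-1})\ge\log\Pi_{p-k'}(H_{N-h})-C\sqrt\theta\,p.\tag{3.5}
$$

**Step 4: the starting value.** Let $k'':=\lceil(1+\theta)h\rceil$. For large $p$, $1-2\theta\le k'/k''\le1$. By (3.1), with probability at least $1-C\sqrt\theta$,
$$
\log\Pi_p(H_{N-h})\ge-p/\sqrt\theta .
$$
The function $k\mapsto\log\Pi_{p-k}(H_{N-h})$ is concave. On this event and $\Omega$, interpolation between $0$ and $k''$ gives
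$$
\log\Pi_{p-k'}(H_{N-h})\ge\log\Pi_{p-k''}(H_{N-h})-C\sqrt\theta\,p .
$$
Next, remove the last $h+1$ summands from $H_n$ one at a time, using Lemma 2.1(i). With $k_*:=k''-h-1\sim\theta^2p$, this gives on $\Omega$
$$
\log\Pi_{p-k''}(H_{N-h})\ge\log\Pi_{p-k_*}(H_n)-C\theta p .
$$

If $U_\infty(z)>-\infty$, choose $\eta\in(0,1]$ with $\nu_z^\infty([0,\eta])<\theta^2$. Then $\sigma_{p-k_*}(A_n-z)>\eta$ w.h.p. By (3.2) and dominated convergence in $z$, it follows that w.h.p.
$$
\frac1p\log\Pi_{p-k_*}(H_n)\ge U_\infty(\zeta)-C\theta^2 .
$$
Combine these bounds with (3.5), let $\theta\downarrow0$, and recall (3.3). We obtain
$$
\frac1p\log\Pi_{p-1}(H_{n-1})\longrightarrow U_\infty(\zeta)\quad\text{in probability.}\tag{3.6}
$$

**Step 5: the last column.** W.h.p., column $n$ succeeds at level $1$. Then (2.1) and (3.4) give
$$
\Pi_{p-1}(H_n)\max\{\sigma_p(H_{n-1}),\sigma_p(H_n)\}\ge e^{-o(p)}\,\Pi_{p-1}(H_{n-1}).
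$$
According to which term attains the maximum, either
$$
|\det H_n|\ge e^{-o(p)}\,\Pi_{p-1}(H_{n-1})
\qquad\text{or}\qquad
|\det H_{n-1}|\ge e^{-o(p)}\,\frac{\Pi_{p-1}(H_{n-1})^2}{\Pi_{p-1}(H_n)} .
$$
In both cases, (3.3) and (3.6) conclude the proof. ∎

### 3.3 A regular column

**Proposition 3.3.** *Assume (A1), (A2), and that $x_n$ is regular. For every $\delta>0$, w.h.p.,*
$$
|\det H_n|\ge e^{-\delta p}\,|\det H_{n-1}| .
$$

The ratio of the two determinants is $1+q$, where $q:=\frac1nv_n^*H_{n-1}^{-1}u_n$.

*Proof under (R1).* At a cost $o(1)$ in probability, we may replace $q$ by $(1+s)q$, with $s$ independent and uniform on $[0,s_p]$. If $|1+(1+s)q|\le e^{-\delta p}\le\frac12$, then $|q|\ge\frac14$. For a given $q$, this confines $s$ to an interval of length $8e^{-\delta p}=o(s_p)$. ∎

Under (R2), some quadratic forms are constant, such as diagonal forms in random signs. We show that $q$ has many non-negligible off-diagonal coefficients. We check this first at a large spectral parameter, and then transfer it to $\zeta$.

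*Proof under (R2).* Write $L=\binom{L_u}{L_v}$. By (A1), $|L|_{\rm op}\le C$, and both blocks have squared Hilbert–Schmidt norm at least $cp$. Partition $[p']$ into three sets, with coordinate projections $P_1,P_2,P_3$, so that
$$
|L_uP_s|_{\rm HS}^2\ge cp,\qquad |L_vP_s|_{\rm HS}^2\ge cp,\qquad s=1,2,3.
$$
A uniformly random partition works, by Chebyshev's inequality. Define
$$
\mathcal O(B):=\sum_{s\ne t}P_s(B+B^\top)P_t,\qquad
F(z):=\mathcal O\big(L_v^*(A_{n-1}-z)^{-1}L_u\big).
$$
Each nonzero entry $F(\zeta)_{\alpha\beta}$ has $\alpha\ne\beta$ and is the coefficient of $\xi_\alpha\xi_\beta$ in $nq$.

**Step 1: a large parameter.** Let $z_*:=p^5$. Since $|A_{n-1}|_{\rm op}\le Cp$ w.h.p., the Neumann series gives
$$
-z_*^2F(z_*)=B_0+\sum_{i<n}W_i+O(p^{-3})
$$
in operator norm. Here $B_0$ is deterministic, and
$$
W_i:=\mathcal O(a_ib_i^\top),\qquad a_i:=L_v^*u_i/\sqrt n,\qquad b_i:=\overline{L_u^*v_i}/\sqrt n .
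$$
Let $h:=\lfloor\epsilon p\rfloor$ for a small constant $\epsilon$, and let $r:=\lfloor h/4\rfloor$. We claim that, uniformly in deterministic $B$,
$$
\sigma_r\Big(B+\sum_{i\le h}W_i\Big)\ge c\quad\text{w.h.p.}\tag{3.7}
$$
Let $D$ be the difference of two independent copies of $\sum_{i\le h}W_i$. Since $\sigma_{2r-1}(B'-B'')\le\sigma_r(B')+\sigma_r(B'')$, it suffices to prove that $\sigma_{2r}(D)\ge c$ w.h.p.

Relabel the terms, so that $D=\sum_{i\le2h}\pm W_i$. Let $E_i$ be the span of the vectors $P_sa_j$ and $P_sb_j$, for $j\le i$ and $s\le3$, together with their complex conjugates. Let $Q_i$ be the projection on $E_i\ominus E_{i-1}$. Call $i$ *typical* if each of the six vectors $y\in\{P_sa_i,P_sb_i\}$ satisfies
$$
c\le|y|\le C,\qquad|P_{E_{i-1}}y|^2\le C\epsilon .
$$
The squared norms here are quadratic forms in $x_i$, and $\dim E_{i-1}\le24h$. By (A1) and (A2), each $i$ is typical with probability $1-o(1)$, for constants independent of $\epsilon$.

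Fix a typical $i$, and write $a^s=P_sa_i$ and $b^s=P_sb_i$. The block $P_sW_iP_t$ has rank at most two and corresponds to the tensor $w^{st}:=a^s\otimes b^t+b^s\otimes a^t$. With tensor factors ordered by their superscripts,
$$
2\,a^1\otimes a^2\otimes b^3=a^1\otimes w^{23}+a^2\otimes w^{13}-a^3\otimes w^{12}.
$$
Thus $|W_i|_{\rm op}\ge c_1$, with $c_1>0$ independent of $\epsilon$. Typicality also gives $|W_i-Q_iW_iQ_i|_*\le C\sqrt\epsilon$.

It follows that, for small $\epsilon$, w.h.p. $D=D_0+D_1+D_2$, where:

- $D_0=\sum_{i\text{ typical}}\pm Q_iW_iQ_i$ is block diagonal and has at least $h$ singular values above $c_1/2$;
- $|D_1|_*\le C\sqrt\epsilon\,h$, so that $\sigma_r(D_1)\le c_1/4$;
- $D_2$, the sum over the other indices, has rank $o(p)$.

Weyl's inequalities give $\sigma_{2r}(D)\ge c_1/4$, which proves (3.7). Conditioning on the columns with $h<i<n$, we conclude that $\sigma_r(F(z_*))\ge cp^{-10}$ w.h.p.

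**Step 2: transfer to $\zeta$.** Write $F(z)=K_1(\hat A-z)^{-1}K_2$. Here $\hat A$ is the direct sum of six copies of $A_{n-1}$ and six copies of its transpose, and $K_1,K_2$ have bounded norm. Let $O_1,O_2$ contain the first $r$ left and right singular vectors of $F(z_*)$. By the Schur complement formula,
$$
f(z):=\det(\hat A-z)\,\det\big(O_1^*F(z)O_2\big)
$$
is a polynomial of degree at most $12p$. It does not depend on $\zeta$. Step 1 gives $|f(z_*)|\ge p^{-Cp}$ w.h.p.

Each root $\lambda$ of $f$ satisfies
$$
\frac{|\zeta-\lambda|}{|z_*-\lambda|}\ge\frac{\min\{1,|\zeta-\lambda|\}}{2z_*}.
$$
By (3.1) and Markov's inequality, w.h.p.,
$$
|\det(\hat A-\zeta)|\,\Pi_r(F(\zeta))\ge|f(\zeta)|\ge p^{-Cp}.
$$
On the other hand, with $j:=\lfloor r/2\rfloor$, w.h.p.,
$$
|\det(\hat A-\zeta)|\,\Pi_j(F(\zeta))\le C^j\,\Pi_{12p-j}(\hat A-\zeta)\le p^{Cp}.
$$
Dividing gives $\sigma_j(F(\zeta))^{r-j}\ge p^{-Cp}$. Since $r-j\ge cp$, we obtain $\sigma_j(F(\zeta))\ge p^{-C_1}$ for a constant $C_1$.

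**Step 3: anti-concentration.** Condition on $\zeta,x_1,\dots,x_{n-1}$, within the event just obtained. Join $\alpha$ and $\beta$ by an edge when $|F(\zeta)_{\alpha\beta}|\ge p^{-C_1-2}$.

This graph has a matching of size at least $j/4$. Otherwise, set to zero the rows and columns indexed by the vertices of a maximal matching. This is a perturbation of rank less than $j$, and it leaves a matrix of norm $O(p^{-C_1-1})$, contradicting Step 2.

If $\xi$ has i.i.d. coordinates, then $1+q$ is a quadratic polynomial in $\xi$ with $cp$ disjoint monomials $\xi_\alpha\xi_\beta$ whose coefficients have modulus at least $p^{-C}$. Lemma A.1 gives $\mathbb P(|1+q|\le e^{-\delta p})=o(1)$.

If $\xi=\sqrt{p'}\,g/|g|$ with $g$ Gaussian, apply the same lemma to $|g|^2(1+q)$. This is a quadratic polynomial in $g$ whose off-diagonal coefficients are those of $q$ multiplied by $p'$. Conclude using $|g|^2\le p^2$ w.h.p. ∎

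### 3.4 Proofs of the main results

*Proof of Theorems 1.2 and 1.3.* For Theorem 1.2, relabel the columns so that $x_n$ is regular.

The measures $\tilde\nu_z$ have first moment at most $C+|z|$, and they are $1$-Lipschitz in $z$ for the Lévy metric. Both properties pass to the limit from the Gaussian amplifications. It therefore suffices to work along a subsequence on which $\tilde\nu_z\to\nu_z^\infty$ for every $z$.

By Proposition 3.1, (1.1) and tightness, $\nu_z\to\nu_z^\infty$ in probability. Proposition 3.2 gives
$$
\max\{U_{n-1}(\zeta),U_n(\zeta)\}\longrightarrow U_\infty(\zeta)\quad\text{in probability.}
$$
If $x_n$ is regular, Proposition 3.3 then gives $U_n(\zeta)\to U_\infty(\zeta)$ in probability. Weyl's inequality $\sum_l|\lambda_l(A_j)|\le|A_j|_*$ implies $\mathbb E\,U_j(\zeta)^2\le C$. Both convergences therefore hold in $L^1$.

It remains to show that $\tilde U(\zeta)\to U_\infty(\zeta)$ in $L^1$. Fix one model of the sequence, and apply the preceding paragraph to its amplifications. Their potentials converge in $L^1$ to $\tilde U(\zeta)$ as $N\to\infty$. For each model, choose $N$ so that this error is at most $1/p$.

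The chosen amplifications form a new sequence satisfying all our assumptions, with the same measures $\tilde\nu_z$. Their potentials thus converge in $L^1$ to $U_\infty(\zeta)$. Hence $\tilde U(\zeta)\to U_\infty(\zeta)$ in $L^1$. This proves Theorem 1.3 and the convergence of potentials in Theorem 1.2.

For smooth compactly supported $\varphi$,
$$
\int\varphi\,d(\mu-\tilde\mu)=\frac1{2\pi}\int\Delta\varphi\,(U_n-\tilde U)\,dz\longrightarrow0\quad\text{in }L^1 .
$$
Since $\mathbb E\int|\lambda|\,\mu(d\lambda)\le C$, the measures $\tilde\mu$ are also tight, and the convergence extends to bounded continuous $\varphi$.

Finally, $1/w$ differs from the bounded continuous function $\bar w/\max\{|w|,\delta\}^2$ by a function of norm $O(\delta)$ in $L^1(\mathbb C)$. This gives the statement on resolvent traces. ∎

*Proof of Corollary 1.7.* A standard complex Gaussian matrix has the same profile as $X$. By asymptotic freeness [Voi91], in the Gaussian model $\nu_z$ converges to the distribution of $|\mathbf w-\mathbf z-z|$. By Proposition 3.1 and (1.1), so does $\tilde\nu_z$. In the preceding proof, $U_\infty$ is therefore the logarithmic potential of the Brown measure of $\mathbf w-\mathbf z$. ∎

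## Appendix. Auxiliary results

**Lemma A.1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with a fixed nondegenerate real law. Let $P$ be a complex polynomial of degree two. Suppose that $P$ has $r$ monomials $\xi_\alpha\xi_\beta$, $\alpha\neq\beta$, on pairwise disjoint pairs of indices, with coefficients of modulus at least $\tau$. There is $c>0$, depending only on the law, such that $\mathbb P(|P(\xi)|\le c\tau)\to0$ as $r\to\infty$, uniformly in $P$ and $\tau$.*

*Proof.* We use the degree-two case of [MNV16]. It states that a real multilinear quadratic polynomial in independent symmetric signs, with $r$ disjoint quadratic monomials whose coefficients have modulus at least one, lies in a given interval of length one with probability $O(r^{-c'})$, for an absolute $c'>0$.

Represent
$$
\xi_\alpha=\tfrac12(\xi'_\alpha+\xi''_\alpha)+\tfrac12\epsilon_\alpha(\xi'_\alpha-\xi''_\alpha),
$$
with independent copies $\xi',\xi''$ and independent signs $\epsilon_\alpha$. With probability tending to one, a fixed fraction of the $r$ pairs have both differences bounded below in modulus. Condition on $\xi',\xi''$, and apply the quoted bound to the real or imaginary part of $P$. ∎

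**Lemma A.2.** *Let $\xi$ have i.i.d. real centered unit-variance coordinates. For every matrix $B$ and every $t>0$,*
$$
\mathbb E|\xi^\top B\xi-\operatorname{Tr}B|\le(\sqrt2+t)|B|_{\rm HS}+2|B|_*\,\mathbb E[\xi_1^2\mathbf 1_{\{|\xi_1|>t\}}].
$$
*In particular, for a fixed law, the left side is $o(D)$ as $D\to\infty$, uniformly over $B$ of bounded norm and rank at most $D$.*

*Proof.* This is the truncation argument used in [Lou]. The off-diagonal part has $L^2$ norm at most $\sqrt2|B|_{\rm HS}$. The centered diagonal part, truncated at level $t$, has $L^2$ norm at most $t|B|_{\rm HS}$. The remaining part is bounded in $L^1$ using $\sum_\alpha|B_{\alpha\alpha}|\le|B|_*$. ∎
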